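# Invariance Without Modularity: When Ninterventions Identify Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A *nintervention* resamples a latent variable without passing the change on to its descendants. Yao et al. (2025) introduced it to argue that latent variables are identified by invariance, whether or not the invariance is causal. We ask whether a design that identifies the latents with interventions still does so with ninterventions. We study the design in which each environment resamples all latents but one, so that every latent is its own invariant block. With interventions, this design identifies the latents given the causal order. With ninterventions and $N\ge3$ latents, we find a sharp dichotomy. If one marginal density ratio has a local minimum and another has a local maximum, an open dense set of latent distributions admits spurious solutions in families of arbitrarily large dimension, even when the learner knows all marginals. Otherwise, that learner generically identifies every latent. For two latents, we obtain the same generic failure with one nintervention per node and sufficiently oscillating ratios. The difference from interventions comes down to one unobserved environment, which the modularity of causal mechanisms determines and invariance does not.

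## 1 Introduction

Causal representation learning (CRL) seeks to recover dependent latent variables from nonlinear mixtures. Nonparametric guarantees for unpaired data usually rely on interventions (Liang et al., 2023; von Kügelgen et al., 2023; Varıcı et al., 2024). Yao et al. (2025) proposed that these guarantees come from the invariances that interventions leave behind, and that the causal origin of those invariances is incidental. Their evidence includes a simulation with a nintervention, a deliberately non-causal operation that preserves the joint law of all untargeted latents.

This suggests a direct comparison. Take a design that identifies the latents, keep its targets and resampling laws, and replace every intervention by a nintervention. The data now have more marginal invariances. *Are the latents still identified?*

We answer this question for the design that realizes the ideal case of the invariance principle, in which each latent forms an invariant block of its own. Our contributions are the following.

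- For every $N\ge3$, we give a necessary and sufficient condition for generic identifiability when the marginals are known (Theorem 3.2). When it fails, the identifiable distributions are nowhere dense.
- We show that the marginals need not be known under monotone or Gaussian shifts (Proposition 3.3).
- For $N=2$, we show that one nintervention per node can fail generically (Theorem 3.4). One perfect intervention per node is known to succeed under a genericity condition.
- We construct spurious solutions that change the latent distribution while preserving all its marginals exactly, by solving a system of nonlinear Abel equations (Appendix B).

**Table 1.** Results for $N\ge3$, with the observational environment included.

| Environments | Condition | Outcome |
|---|---|---|
| $N$ interventions | discrepancy | identified given the causal order; otherwise at most $N!$ solutions |
| $N$ ninterventions | no peak–valley pair | generically identified, given the marginals |
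| $N$ ninterventions | a peak–valley pair | generically not identified, even given the marginals |
| $N+1$ ninterventions | the last resamples all nodes | always identified |

## 2 Problem Setting

**Notation.** Throughout, $N\ge2$, smooth means $C^\infty$, and distributions are identified with their densities. We write $h_\#P$ for a pushforward. Hats mark the learner's model.

Fix smooth positive densities $p_j,q_j$ on $\mathbb R$, for $j=1,\dots,N$. Here $p_j$ is the marginal of the latent $z_j$ and $q_j$ is its resampling law. Put
$$\ell_j=\log(p_j/q_j),\qquad Q=\textstyle\prod_jq_j(z_j).$$

**Assumption 2.1.** The derivatives $\ell_j'$ and $\ell_j''$ have no common zero.

Let $\mathcal C$ be the set of smooth positive densities on $\mathbb R^N$ with marginals $p_j$. We call its elements *couplings* and give it the topology of locally uniform convergence of all derivatives. Fixed marginals imply tightness, so $\mathcal C$ is a $G_\delta$ subset of $C^\infty(\mathbb R^N)$ and hence a Baire space. A property is *generic* if it holds on a residual subset of $\mathcal C$.

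**Definition 2.2 (Leave-one-out ninterventions).** A nintervention on node $i$ replaces $z_i$ by an independent draw from $q_i$ and leaves all other values as they were (Yao et al., 2025, §5.2). Environment $j$ applies it to every node except $j$. For $p\in\mathcal C$, the environments are
$$P_0=p,\qquad P_j=p_j(z_j)\prod_{i\ne j}q_i(z_i)=e^{\ell_j}Q.\tag{1}$$
Perfect interventions with the same targets, under the causal order $1<\dots<N$, give instead
$$P_j^{\rm do}=p(z_j\mid z_{<j})\prod_{i\ne j}q_i(z_i).\tag{2}$$

> **Intuition.** In (1), $z_j$ has the same marginal in environments $0$ and $j$. In (2) this usually fails, because the parents of $z_j$ have changed. Equation (1) also describes perfect interventions on latents whose dependence is due entirely to a hidden confounder.

We observe $x=f(z)$ in each environment, where $f$ is an unknown diffeomorphism onto its image. An encoder $g$ is described by $h=g\circ f$.

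**Definition 2.3 (Solutions).** A *solution* is a diffeomorphism $h$ of $\mathbb R^N$ such that $(h_\#P_k)_{k=0}^N$ has the form (1) for some smooth positive $\hat p,\hat q_j$. It is *calibrated* if $\hat p_j=p_j$ and $\hat q_j=q_j$ for all $j$. It is *element-wise* if each component depends on a single latent.

**Definition 2.4 (Flexibility).** A coupling $p$ is *flexible* if, for every $n$, there is a continuous family $(h_\omega)_{\omega\in\mathbb R^n}$ of calibrated solutions such that $h_0=\mathrm{id}$, all members equal the identity outside one compact set, and the densities $(h_\omega)_\#p$ are pairwise distinct.

**Remark.** An element-wise map that equals the identity outside a compact set is the identity. So no two members of such a family differ by an element-wise map.

> **Problem setting.** For which marginals and resampling laws does (1) force solutions to be element-wise, for a generic coupling?

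## 3 Identifiability Theory for Ninterventions

**High-level overview.** Likelihood ratios between environments do not depend on the mixing. If $Q$ were observed, the ratio $P_j/Q$ would reveal a function of $z_j$ alone. Interventions determine $Q$ without observing it, because each mechanism appears unchanged in exactly one intervened environment:
$$P_0\,Q^{N-1}=\textstyle\prod_jP_j^{\rm do}.\tag{3}$$
For dependent latents, ninterventions violate (3). We first record what is lost, and then determine when marginal invariance makes up for it. Proofs are in the appendix.

**Proposition 3.1 (What modularity provides).**

(a) *Suppose that the conditionals $p(z_j\mid z_{<j})$ are smooth and that each $\partial_j\log\big(p(z_j\mid z_{<j})/q_j(z_j)\big)$ is nonzero on a dense set. Then every diffeomorphism carrying $(P_0,P_1^{\rm do},\dots,P_N^{\rm do})$ to a family of the same form and order is element-wise. If any order is allowed, there are at most $N!$ such diffeomorphisms up to element-wise maps.*

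(b) *If the environment $Q$ is added to (1), every solution is element-wise, for every $p\in\mathcal C$.*

A *peak* of $\ell_j$ is a local maximum and a *valley* is a local minimum. We say there is a **peak–valley pair** if some $\ell_j$ has a valley and some $\ell_k$ with $k\ne j$ has a peak.

**Theorem 3.2 (Peak–valley dichotomy).** *Let $N\ge3$.*

(a) *If there is a peak–valley pair, the flexible couplings contain an open dense subset of $\mathcal C$.*

(b) *If there is none, then for a generic coupling every calibrated solution is element-wise. This part also holds for $N=2$.*

> **Intuition.** Environments $1,\dots,N$ reveal the differences $\ell_j-\ell_k$, whose joint level sets are curves. Sliding points along these curves can preserve all $N$ environments, but only if the curves close up. Closed curves exist exactly when there is a peak–valley pair. Each loop can then be rotated by its own amount. This gives one free function of $N-1$ variables, while marginal invariance imposes $N$ equations in one variable. The difficulty is to solve these equations exactly and smoothly.

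Calibration strengthens (a) but restricts (b). The next result removes this restriction in two cases.

**Proposition 3.3 (Unknown marginals).** *Let $N\ge3$. A solution becomes calibrated after an element-wise map if either*

(i) *every $\ell_j$ is a diffeomorphism of $\mathbb R$, or*

(ii) *all of $p_j,q_j,\hat p_j,\hat q_j$ are Gaussian.*

*Moreover, if $p=\prod_jp_j$ and every $\mathrm{KL}(p_j\|q_j)$ is finite, then every solution is element-wise, without assuming (i) or (ii).*

> **Discussion.** Under (i), generically dependent latents are identified from $N+1$ environments with no parametric or graphical assumption. With a peak–valley pair, independent latents are still identified, but an arbitrarily small generic dependence destroys identifiability.

**What about one nintervention per node?** For $N=2$, this is exactly design (1). The counting above no longer applies, but several peaks and valleys restore the surplus of unknowns.

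**Theorem 3.4 (Two latents).** *Let $N=2$. If $\ell_1$ has at least five valleys and $\ell_2$ has at least five peaks, the flexible couplings contain an open dense subset of $\mathcal C$.*

An example is $q_j=\mathcal N(0,1)$ and $p_j=(1+\varepsilon\sin z_j)q_j$, for any $0<\varepsilon<1$.

> **Discussion.** Our spurious encoders are invertible and preserve every marginal, so they satisfy the sufficiency and invariance constraints of Yao et al. They also reproduce every independence in (1). The identifiability theorem of Yao et al. assumes, in their Definition 2.1(ii), that mixing in another latent breaks the invariance. Theorems 3.2(a) and 3.4 show that this assumption can fail generically, even among encoders that fit the entire model.

## 4 Related Works

**Interventional CRL.** One perfect intervention per node identifies the latents when the graph is known (Liang et al., 2023, Theorem 4.2), and under a genericity condition for two latents when it is not (von Kügelgen et al., 2023). Two per node suffice in any dimension (von Kügelgen et al., 2023; Varıcı et al., 2024). Proposition 3.1 is only a baseline: after (3), it follows the argument of Liang et al. Recent work treats blocks (Acartürk et al., 2026) and logarithmic designs with paired samples (Cao et al., 2026). Li et al. (2024) give sufficient conditions that allow hidden confounding. Theorem 3.4 shows that the one-intervention results cannot be extended to confounded latents by a genericity assumption, even if the graph and targets are known.

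**Invariance.** Ahuja et al. (2024) obtain block identification from marginal invariance under polynomial mixing. Shrestha and Fu (2025) allow general mixing under a domain variability assumption. Bing et al. (2023) show that invariance of a predictive mechanism does not identify latents. These works do not decide identifiability in model (1).

**Spurious solutions.** Measure-preserving rotations and flows are standard counterexamples (Hyvärinen and Pajunen, 1999; Liang et al., 2023; Buchholz et al., 2023), and they are our starting point. A flow that preserves every environment must be trivial wherever the likelihood ratios form local coordinates. Ours changes $P_0$ and so avoids this obstruction. The ambiguities of imperfect interventions (Jin and Syrgkanis, 2023) exploit freedom in the intervened mechanisms, whereas here all intervened distributions may be known exactly.

## 5 Case Study: Gaussian Marginals

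Let $N\ge3$, and let $p_j\ne q_j$ be Gaussian. Then $\ell_j$ has a peak if resampling raises the variance and a valley if it lowers it. Consider a learner who fits Gaussian marginals and resampling laws with unknown parameters, leaving the coupling and mixing unrestricted. By Theorem 3.2 and Proposition 3.3, *this learner generically identifies the latents if and only if no variance is raised or no variance is lowered.*

For a direct comparison, take a Gaussian chain $z_1\to z_2\to z_3$ with unit marginal variances and resampling variances $\frac12,2,2$. Each $\partial_j^2\log(p(z_j\mid z_{<j})/q_j)$ is a nonzero constant. So Proposition 3.1(a) still applies after a small perturbation of $p$ on a fixed compact set. The proof of Theorem 3.2(a) produces flexible couplings by such perturbations. For these couplings, interventions identify the latents given the order, and ninterventions with the same targets and resampling laws do not.

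## 6 Conclusion

Ninterventions can supply every marginal invariance that one would ask for and still fail where interventions succeed. In the leave-one-out design, the shapes of the marginal density ratios decide the outcome, and one additional environment closes the gap. The spurious solutions are exact but local, and we do not quantify their size.

We leave open the single-node design for $N\ge3$, the exact threshold for $N=2$, and part (b) of Theorem 3.2 for uncalibrated solutions outside Proposition 3.3.

# Appendix

## A Proofs of Identifiability

### A.1 Proof for Proposition 3.1

(a) Both sides of (3) acquire the same Jacobian factor, so $h_\#Q=\hat Q$. Hence $\lambda_j=\log(P_j^{\rm do}/Q)$ equals $\hat\lambda_j\circ h$. The first function depends only on $z_{\le j}$ and the second only on $h_{\le j}$.

On the dense open set where all $\partial_j\lambda_j\ne0$, the forms $d\lambda_1,\dots,d\lambda_j$ span the same space as $dz_1,\dots,dz_j$. They also lie in the span of $dh_1,\dots,dh_j$, so the spans agree. By continuity, the Jacobian of $h$ is triangular everywhere, and each $h_j(z_{<j},\cdot)$ is strictly monotone.

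Conditioning on $z_{<j}$ is therefore the same as conditioning on $h_{<j}$. Since $Q$ and $\hat Q$ are products, $h_j(z_{<j},\cdot)$ carries $q_j$ to $\hat q_j$. There is only one such monotone map in each direction, so $h_j$ does not depend on $z_{<j}$.

For any fitted order, $\hat\lambda$ is triangular and has nonzero Jacobian determinant on a dense set. The fitted model thus satisfies the hypothesis of (a). So two solutions with the same fitted order differ by an element-wise map.

(b) Now $\ell_j(z_j)=\hat\ell_j(h_j(z))$. Thus $dh_j$ is proportional to $dz_j$ wherever $\ell_j'\neq0$, and by continuity everywhere. ∎

### A.2 Proof for Theorem 3.2(b)

Every calibrated solution lies in the group $\Gamma$ of diffeomorphisms preserving $P_1,\dots,P_N$. We show that $\Gamma$ is countable, and then exclude its non-element-wise members one at a time.

**Step 1: there are no loops.** The group $\Gamma$ preserves $F=(\ell_j-\ell_N)_{j<N}$. This map has rank $N-1$ exactly on the set $U$ where at most one $\ell_j'$ vanishes. The complement of $U$ is a locally finite union of affine subspaces of codimension two, so $U$ is open, dense and connected. Define a vector field $X$ on $U$ by
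$$\iota_X(P_1\,dz)=dF_1\wedge\dots\wedge dF_{N-1}.$$

Along an orbit, the $\ell_j$ differ by constants. Where no $\ell_j'$ vanishes, $\ell_N$ is a local coordinate on the orbit. Where $\ell_j'$ vanishes, $z_j$ is one. On a periodic orbit, the maximum of $\ell_N$ therefore gives a peak and its minimum gives a valley.

By hypothesis, both belong to the same node $j$. No other node can then have a critical point, since it would form a pair with one of them. So $z_j$ is a local coordinate along the whole orbit, which is impossible on a closed curve.

**Step 2: $\Gamma$ is countable.** Its orientation-preserving subgroup $\Gamma^+$ has index at most two and commutes with the flow $\Phi$ of $X$. Let $B\subset U$ be a bounded product neighborhood in the coordinates $(F,\text{time})$. Suppose $h\in\Gamma^+$ and $x,h(x)\in B$. Near $x$, we have $h(y)=\Phi^{\tau(y)}(y)$ with $\tau$ continuous, and so $h^n(y)=\Phi^{n\tau(y)}(y)$.

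Each orbit meets $B$ in at most one segment and is not periodic. If $\tau(x)\ne0$, every point near $x$ would return to $B$ only finitely often. This contradicts Poincaré recurrence for $P_1$, so $h(x)=x$.

The same argument applies at every point near a fixed point. The fixed set of $h$ in $U$ is thus open, closed and nonempty, and $h=\mathrm{id}$. Fix $x_0\in U$. Distinct elements of $\Gamma^+$ cannot send $x_0$ into the same box, and countably many boxes cover $U$.

**Step 3: excluding one element.** For $h\in\Gamma$, the set $\{p\in\mathcal C:h_\#p\in\mathcal C\}$ is closed. Suppose it has an interior point. For $a\ne b$ and $\chi\in C_c^\infty(\mathbb R^N)$, the function $\partial_a\partial_b\chi$ has zero marginals, so we may add a small multiple of it to that point. This gives
$$\int g(h_j)\,\partial_a\partial_b\chi=0\quad\text{for all }g\in C_c^\infty(\mathbb R).$$
Hence $\partial_a\partial_b\,g(h_j)=0$ for all $g$, which means $\partial_a\partial_bh_j=0$ and $\partial_ah_j\,\partial_bh_j=0$. The first identity makes $h_j$ additive, and the second allows only one nonconstant summand. So $h$ is element-wise.

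The couplings with a non-element-wise calibrated solution therefore form a countable union of nowhere dense sets. ∎

### A.3 Proof for Proposition 3.3

We use the argument of Kotlarski (1967). Let $m_j(\tau)=\int e^{\tau\ell_j}q_j$ for $0\le\tau\le1$. When $\tau_j\geq0$ and $\sum_j\tau_j=1$, the integral
$$\int\prod_jP_j^{\tau_j}=\prod_jm_j(\tau_j)$$
is unchanged by diffeomorphisms. So $d_j=\log(m_j/\hat m_j)$ satisfies $\sum_jd_j(\tau_j)=0$.

Since $N\ge3$, differentiation gives $d_i'(\tau_i)=d_j'(\tau_j)$ whenever $i\ne j$, $\tau_i,\tau_j>0$ and $\tau_i+\tau_j<1$. Each $d_j$ is thus affine. It vanishes at $0$ and $1$, so it is zero. By uniqueness of Laplace transforms, $\ell_j$ under $q_j$ has the same law as $\hat\ell_j$ under $\hat q_j$.

In case (i), this law has a continuous positive density on $\mathbb R$. A critical point of $\hat\ell_j$ would put mass of order $\varepsilon$ on an interval of length $O(\varepsilon^2)$, so there is none. Full support makes $\hat\ell_j$ onto. The diffeomorphism $\ell_j^{-1}\circ\hat\ell_j$ then carries $(\hat p_j,\hat q_j)$ to $(p_j,q_j)$.

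In case (ii), standardize $q_j$ and write $\ell_j=\alpha z^2+\beta z+\kappa$. Then
$$\log m_j(\tau)=-\tfrac12\log(1-2\alpha\tau)+\frac{\beta^2\tau^2}{2(1-2\alpha\tau)}+\kappa\tau.$$
The derivative is rational, and its pole, or the absence of one, determines $\alpha$. The second derivative at zero is $2\alpha^2+\beta^2$. So the pair is determined up to an affine map.

For the last claim, use
$$\mathrm{KL}(P_0\|P_1)=\mathrm{KL}\Big(p\,\Big\|\prod_jp_j\Big)+\sum_{j>1}\mathrm{KL}(p_j\|q_j).$$
The left side and the sum are the same for the fitted model. If $p$ is a product, then so is $\hat p$. Both families are then also of the form (2), and Proposition 3.1(a) applies. ∎

## B Proofs of Non-identifiability

The argument has three parts.

1. We rotate along loops and express the change in the marginals through fluxes.
2. We write the fluxes as Abel integrals and invert them.
3. We use the surplus of unknowns to make every flux vanish.

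### B.1 Rotations and fluxes

Relabel the nodes so that $\ell_1$ has a valley and $\ell_2$ has a peak, and choose a regular point of each other $\ell_k$. By the Morse lemma, there are local coordinates $(u,v,s_3,\dots,s_N)$, each a function of one latent, in which
$$\ell_1=u^2,\qquad \ell_2=-v^2,\qquad \ell_k=s_k\quad(k\geq3)$$
up to additive constants. From now on, $z$ denotes these coordinates. Put
$$t=u^2+v^2,\qquad c_k=s_k-u^2,\qquad Y=-v\,\partial_u+u\,\partial_v-2uv\sum_{k\ge3}\partial_{s_k}.$$
The field $Y$ is divergence-free and satisfies $Y\ell_j=-2uv$ for every $j$. Its orbits are the circles on which $(t,c)$ is constant. For $N=2$, the variable $c$ is absent.

Let $\rho=P_0/P_1$. Derivatives of $\rho$ are taken in the coordinates $(u,v,c)$. Let $\Phi$ be the flow of $Y/P_1$, and set
$$W(z,\vartheta)=\int_0^\vartheta\rho(\Phi^\sigma z)\,d\sigma.$$
For a continuous function $\theta(t,c)$ supported near the origin, define the *fluxes*
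$$M_j(\theta)(z_j)=\int W\big(z,\theta(t,c)\big)\,Y_j\,dz_{-j}.$$
Since $W(z,0)=0$, the map $M$ is additive over disjoint supports. Since $Y\ell_j$ does not depend on $j$,
$$\int\ell_j'\,M_j(\theta)\,dz_j\ \text{ is the same for all }j.\tag{4}$$

**Lemma B.1 (Rotations).** *If $\theta$ is smooth and $M(\theta)=0$, then $h_\theta(z)=\Phi^{-\theta(t,c)}(z)$, extended by the identity, is a calibrated solution. If $\rho_u(0)\ne0$, distinct small functions $\theta$ supported close to the origin give distinct densities $(h_\theta)_\#p$.*

*Proof.* The map $h_\theta$ is the time-one flow of $-\theta Y/P_1$. For $j\ge1$, the function $\theta P_j/P_1$ depends only on $(t,c)$, so this flow preserves $P_j$. Moreover,
$$(h_\theta)_\#p-p=P_1\,(\rho\circ\Phi^\theta-\rho)=\operatorname{div}\big(W(z,\theta)Y\big).$$
The $j$-th marginal of this function is the derivative of $M_j(\theta)$, which is zero.

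If $\rho_u(0)\neq0$, then $\rho$ has a unique maximum on each small circle. The periods of $\Phi$ are bounded below, so different small rotations move this maximum to different points. ∎

**Lemma B.2 (Local perturbations).** *For any smooth $\psi$ compactly supported in a bounded box, some smooth compactly supported function with zero marginals agrees with $\psi$ on that box.*

*Proof.* Let $\psi_j$ be the marginals of $\psi$, and let $\pi_i$ be a bump density supported outside the $i$-th side of the box. Take
$$\psi-\sum_j\psi_j\prod_{i\ne j}\pi_i+(N-1)\Big(\int\psi\Big)\prod_i\pi_i.\qquad∎$$

We may therefore perturb $\rho$ freely inside a box while staying in $\mathcal C$. In particular, a nonzero polynomial in finitely many derivatives of $\rho$ at finitely many points is nonzero on an open dense subset of $\mathcal C$.

### B.2 Abel equations

We use the theorem of Whitney (1943): an even $C^{2k}$ function $f$ equals $g(x^2)$ for some $g\in C^k([0,\infty))$. The formula $g'(\sigma)=\frac12\int_0^1f''(x\sqrt\sigma)\,dx$ shows that $f\mapsto g$ is bounded on compact intervals and preserves smooth dependence on parameters. An odd function is $x$ times an even function with one derivative fewer.

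Define the injective operator
$$(\mathcal Df)(\sigma)=\sigma^{-3/2}\int_0^\sigma\sqrt s\,f(s)\,ds=\int_0^1\sqrt x\,f(\sigma x)\,dx,$$
which is bounded on each $C^k$.

**Lemma B.3 (The first two fluxes).** *We have*
$$-M_1(u)=E_1(u^2)+uE_3(u^2),\qquad M_2(v)=E_2(v^2)+vE_3^*(v^2).\tag{5}$$
*Each of $E_1,E_2,E_3,E_3^*$ and $E_4:=\mathcal D(E_3-E_3^*)$ has the form*
$$\int_{t>\sigma}\!\int(t-\sigma)^\nu\,G\big(\sigma,t,c,\theta(t,c)\big)\,dc\,dt,$$
*where $G$ is smooth and vanishes at $\vartheta=0$. The exponent is $\nu=3/2$ for $E_4$ and $\nu=1/2$ otherwise. The vector $b(t,c)=(\partial_\vartheta G_i(t,t,c,0))_{i=1}^4$ satisfies*
$$b(0,c)=\big(\rho_v,\ \rho_u,\ \rho_{uv},\ \tfrac19(\rho_{uvvv}-\rho_{uuuv})\big)(0,0,c).$$
*The corresponding value for $G_3^*$ is $\rho_{uv}$.*

*Proof.* By Whitney's theorem,
$$W=W_0+vW_1+uW_2+uvW_3,$$
where each $W_i$ is smooth in $(A,B,c,\vartheta)$, with $A=u^2$ and $B=v^2$. Terms that are odd in the integration variable cancel. Suppressing $(c,\vartheta)$, we obtain (5) with
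$$G_1=W_1(\sigma,t-\sigma),\quad G_2=W_2(t-\sigma,\sigma),\quad G_3=W_3(\sigma,t-\sigma),\quad G_3^*=W_3(t-\sigma,\sigma).$$

The difference $W_3(A,B)-W_3(B,A)$ is odd in $A-B$ when $A+B$ is fixed. So it equals $(A-B)Z(A+B,AB)$ with $Z$ smooth. By Fubini's theorem, $\sigma^{3/2}E_4(\sigma)$ is the integral over $(t,c)$ of
$$\int_0^{\min(\sigma,t)}\sqrt{s(t-s)}\,(2s-t)\,Z\big(t,s(t-s)\big)\,ds.$$
The integrand is $-\sqrt\xi\,Z(t,\xi)\,d\xi$ with $\xi=s(t-s)$. The integral therefore vanishes for $t\le\sigma$. For $t>\sigma$, it equals $\sigma^{3/2}(t-\sigma)^{3/2}G_4$, where
$$G_4=-\int_0^1\sqrt x\,Z\big(t,x\sigma(t-\sigma)\big)\,dx.$$
The values at $t=0$ follow by Taylor expansion of $\partial_\vartheta W|_{\vartheta=0}=\rho$. ∎

Call a map from an open subset of a Banach space to functions on a compact interval *regularizing* if it is $C^1$ as a map into $C^k$ for every $k$. The next lemma is the classical reduction of an Abel equation to a Volterra equation (see Gorenflo and Vessella, 1991).

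**Lemma B.4 (Inversion).** *Let $a<a_*<a'$ and $\nu_i\in\{\frac12,\frac32\}$. Let $G(\sigma,t,e)\in\mathbb R^d$ be smooth for $a\le\sigma\le t\le a'$ and $e\in\mathbb R^d$. Suppose $G(\sigma,t,0)=0$ and $\partial_eG(t,t,0)$ is invertible for all $t$. For small $r\in C^3([a,a'];\mathbb R^d)$ vanishing on $[a_*,a']$, the system*
$$\int_\sigma^{a'}(t-\sigma)^{\nu_i}G_i(\sigma,t,e(t))\,dt=r_i(\sigma),\qquad i=1,\dots,d,$$
*has a continuous solution vanishing on $[a_*,a']$, with the following properties.*

1. *The map $r\mapsto e\in C^0$ is $C^1$ and sends $0$ to $0$.*
2. *If $r$ is smooth, so is $e$.*
3. *On data that also vanish on $[a,a_2]$, the map $r\mapsto e|_{[a,a_1]}$ is regularizing for every $a_1<a_2$.*

*Proof.* Let $(\mathcal If)(\sigma)=\int_\sigma^{a'}(x-\sigma)^{-1/2}f(x)\,dx$. Its square is $\pi$ times integration, so $\mathcal I$ is injective. Applying it to row $i$ replaces the kernel by
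$$(t-\sigma)^{n_i}\int_0^1x^{-1/2}(1-x)^{\nu_i}\,G_i\big(\sigma+x(t-\sigma),t,e\big)\,dx,\qquad n_i=\nu_i+\tfrac12\in\{1,2\}.$$
Applying $(-\partial_\sigma)^{n_i+1}$ then gives
$$H(\sigma,e(\sigma))+\int_\sigma^{a'}\tilde G(\sigma,t,e(t))\,dt=\tilde r(\sigma),\qquad\tilde r_i=\mathcal I\big((-\partial)^{n_i+1}r_i\big).\tag{6}$$
Here $H_i(\sigma,e)$ is a positive multiple of $G_i(\sigma,\sigma,e)$, and $\tilde G$ is smooth and vanishes at $e=0$.

The linearization of (6) is an invertible multiplication plus a Volterra operator with bounded kernel, so it is invertible on $C^0$. The implicit function theorem gives a solution with property 1. Gronwall's inequality gives $e=0$ on $[a_*,a']$, so the differentiations can be undone from the right endpoint.

Finally, solve (6) for $e(\sigma)$ by inverting $H(\sigma,\cdot)$. The integral term has one more derivative than $e$ on any subinterval. Induction gives property 2. It also gives property 3, because there $r\mapsto\tilde r|_{[a,a_1]}$ is bounded into every $C^k$. ∎

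### B.3 Proof for Theorem 3.4

Index five valleys by $i$ and five peaks by $k$. Around the 25 resulting points, take disjoint discs with rotation functions $\theta_{ik}(t)$. The fluxes of discs in the same row or column add. By Lemma B.3, all total fluxes vanish if
$$\sum_kE_1^{ik}=\sum_kE_3^{ik}=0\ \ (i\le5),\qquad\sum_iE_2^{ik}=0\ \ (k\le5),$$
$$\sum_iE_3^{*ik}=0\ \ (k\le4),\qquad\sum_{i,k}E_4^{ik}=0.$$
Indeed, $\mathcal D$ is injective, so the last equation supplies the missing equation for $k=5$. This is a system of 20 Abel equations in 25 unknown functions.

Consider its $20\times25$ matrix of linearized kernels at $\sigma=t=0$. A linear dependence among the rows is a relation
$$\alpha_i\rho_v+\gamma_k\rho_u+(\beta_i+\delta_k)\rho_{uv}+\varepsilon b_4=0$$
at all 25 points, with $\delta_5=0$. As a test case, set $\rho_{uv}=1$, and let $\rho_v,\rho_u,b_4$ be the indicators of $k-i\equiv0,1,2\pmod5$, respectively. The points with $k-i\equiv3,4$ force all $\beta_i$ and $\delta_k$ to vanish. The remaining points then force $\alpha=\gamma=0$ and $\varepsilon=0$.

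So some $20\times20$ minor is a nonzero polynomial in the derivatives of $\rho$. On an open dense subset of $\mathcal C$, this minor and all 25 values of $\rho_u$ are nonzero. For such a coupling, the minor stays nonzero for $\sigma=t\in[0,2T]$ when $T$ is small.

Choose the five unknowns outside the minor to be arbitrary small smooth functions supported in $[0,T]$. Their contributions are smooth and vanish for $\sigma\ge T$. Lemma B.4 gives smooth solutions for the other twenty, depending continuously on this choice. Lemma B.1, with the fluxes summed over the discs, gives flexibility. ∎

### B.4 Proof for Theorem 3.2(a)

It suffices to work in the open dense set of couplings with
$$\rho_u(0)\,\rho_{uv}(0)\ne0,\qquad\det\big(\partial_{c_3}^{\,i}b(0,0)\big)_{i=0}^3\ne0.\tag{7}$$
Near the origin, $\partial_\vartheta W_3|_{\vartheta=0}$ is then nonzero. The Wronskian in (7) also stays nonzero, so the components of $b(t,\cdot)$ are linearly independent on every open set. Choose $T$ so small that both properties hold in a neighborhood of
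$$\Omega=\{0\le t\le T,\ \ c_k\ge-4T,\ \ c_k+t\le4T\ \text{ for all }k\geq3\}.$$

The circles over $\Omega$ lie in $\prod_jJ_j$, where $J_1=J_2=[-\sqrt T,\sqrt T]$ and $J_k=[-4T,4T]$. Let $\mathcal Y$ be the Banach space of tuples $r=(r_j)$ such that $r_j\in C^7(\mathbb R)$ is supported in $J_j$ and $\int\ell_j'r_j$ does not depend on $j$.

We first construct an inverse of $M$ up to a regularizing error. We then remove the error for an open dense set of couplings.

**Step 1: disjoint strips.** Choose distinct heights $t_k^\pm\in(0,T/2)$ and a smooth path $\gamma(t)$ in $[-2T,2T]^{N-2}$ with $\gamma_k(t_k^\pm)=\mp2T$. For small $\delta<T/4$, the following sets are disjoint and lie in $\Omega$:
$$\begin{aligned}
\Sigma_0&=\{0\le t\le T,\ |c-\gamma(t)|\le\delta\},\\
\Sigma_k^+&=\{-T\le c_k+t\le4T,\ |(t-t_k^+,c_{-k})|\le\delta\},\\
\Sigma_k^-&=\{-4T\le c_k\le T,\ |(t-t_k^-,c_{-k})|\le\delta\}.
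\end{aligned}$$
We may also assume $\Sigma_k^\pm\subset\{0<t<T/2\}$. Let $\chi\ge0$ be a nonzero smooth bump supported in the $\delta$-ball of $\mathbb R^{N-2}$.

**Step 2: prescribing the first two fluxes.** Given a small $r\in\mathcal Y$, write
$$-r_1(u)=R_1(u^2)+uR_3(u^2),\qquad r_2(v)=R_2(v^2)+vR_3^*(v^2),\qquad R_4=\mathcal D(R_3-R_3^*).$$
By Whitney's theorem, these are $C^3$ functions depending linearly and boundedly on $r$. The identity $\int2u\,r_1=-\int2v\,r_2$ says that $\int\sqrt\sigma\,(R_3-R_3^*)=0$. So $R_4$, like the others, vanishes for $\sigma\ge T$.

On $\Sigma_0$, take
$$\theta=\chi(c-\gamma(t))\;b(t,c)\cdot e(t),\qquad e(t)\in\mathbb R^4.$$
The equations $E_i=R_i$, for $i=1,\dots,4$, have the form in Lemma B.4. Their linearized kernel on the diagonal is the Gram matrix $\int\chi\,bb^\top dc$, which is invertible. The solution satisfies $M_1=r_1$ and, since $\mathcal D$ is injective, $M_2=r_2$.

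**Step 3: prescribing the other fluxes.** Use a fixed partition of unity to write $r_k=r_k^++r_k^-$, with supports in $[-T/4,4T]$ and $[-4T,T/4]$. In the variables $A=u^2$ and $B=v^2$,
$$M_k(\theta)(y)=-2\int_{A,B\ge0}\sqrt{AB}\;W_3\big(A,B,c,\theta(A+B,c)\big)\Big|_{c_k=y-A}\,dA\,dB\,dc_{-k}.$$
Put $w=c_k+t=y+B$. For $\theta=\chi(t-t_k^+,c_{-k})\,e(w)$, this becomes
$$\int_{w>y}(w-y)^{1/2}\,G(y,w,e(w))\,dw,$$
with $G$ smooth for $y\le w$. On the diagonal,
$$\partial_eG(w,w,0)=-2\int\sqrt A\;\chi\;\partial_\vartheta W_3(A,0,c,0)\,dA\,dc_{-k}\ne0.$$

Apply Lemma B.4 to $r_k^+$, with $a=-T$ and $a_*=4T$. Then replace $e$ by $\zeta e$, where $\zeta$ is smooth, vanishes near $(-\infty,-T]$, and equals one on $[-3T/4,\infty)$. The resulting $\theta$ is supported in $\Sigma_k^+$, and $M_k(\theta)=r_k^+$ for $y\ge-3T/4$.

For $y\le-T/2$, we have $r_k^+=0$, and $M_k(\theta)$ is regularizing in $r$. To see this, split the integral smoothly into parts with $w\le-T/3$ and $w\ge-2T/5$. In the first, $\zeta e$ is regularizing by Lemma B.4, and we substitute $w=y+x$ before differentiating. In the second, the kernel is smooth.

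So $M_k(\theta)-r_k^+$ is regularizing on $J_k$. The mirror construction, with $w=c_k=y-A$, treats $r_k^-$ on $\Sigma_k^-$.

**Step 4: the cross terms.** Each function $\theta$ above is a smooth function of $z$ and $e(w)$, where $w$ is $u^2+v^2$, $s_k+v^2$ or $s_k-u^2$.

In the first case, $w$ does not involve $z_j$ for $j\ge3$. In the other two, when $j\ne k$, we can use $w$ in place of $s_k$ as an integration variable in $M_j$. Derivatives in $z_j$ then never fall on $e$, so all these contributions are regularizing.

Let $S(r)$ be the sum of the functions constructed on the strips. By additivity and (4),
$$M(S(r))=r+K(r),$$
where $K$ is regularizing, takes values in $\mathcal Y$, and satisfies $K(0)=0$. The function $S(r)$ is smooth whenever $r$ is. The map $S$ is injective, since the fluxes of the individual strips recover $r_1,r_2$ and $r_k^\pm$. Finally, $DK(0)$ is bounded into $C^8$ and hence compact on $\mathcal Y$. So $I+DK(0)$ is Fredholm of index zero.

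**Step 5: a sufficient condition for flexibility.** Let
$$V=(\operatorname{int}\Omega\cap\{t>T/2\})\setminus\Sigma_0,$$
which is disjoint from all strips. The linearization of $M$ is $(L\theta)_j=\int\theta\rho\,Y_j\,dz_{-j}$. Suppose that
$$\operatorname{range}(I+DK(0))+L\big(C_c^\infty(V)\big)=\mathcal Y.\tag{8}$$
Then (8) also holds with $C_c^\infty(V)$ replaced by a subspace $\mathcal F$ of any sufficiently large finite dimension. The $C^1$ map
$$(r,\theta)\longmapsto M(S(r)+\theta)=r+K(r)+M(\theta),\qquad(r,\theta)\in\mathcal Y\times\mathcal F,$$
is a submersion at the origin. Its zero set near the origin is a manifold of dimension $\dim\mathcal F$.

At every zero, $r=-K(r)-M(\theta)$ is smooth, and hence so is $S(r)+\theta$. Distinct zeros give distinct functions. Lemma B.1 shows that $p$ is flexible.

The strips can be kept fixed for nearby couplings. The formulas in Steps 2–4 show that $DK(0)$ and $L|_{\mathcal F}$ depend continuously on $\rho$ in operator norm. So (8) is an open condition. It remains to obtain it by an arbitrarily small perturbation.

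**Step 6: the obstructions to (8).** Let $\varphi^1,\dots,\varphi^d$ be a basis of the functionals on $\mathcal Y$ that annihilate $\operatorname{range}(I+DK(0))$. Extend them by Hahn–Banach to all $C^7$ tuples. Each $\varphi$ in their span then defines distributions $\varphi_j$ on $\operatorname{int}J_j$, and
$$\varphi(L\theta)=\langle\Lambda_\varphi,\theta\rho\rangle,\qquad\Lambda_\varphi=-v\,\varphi_1(u)+u\,\varphi_2(v)-2uv\sum_{k\ge3}\varphi_k(s_k).$$

Choose disjoint open sets $O_1,\dots,O_d\subset(T/2,T)$, each accumulating at $T$. Put $V_i=V\cap\{t\in O_i\}$, and let $\tilde V_i$ be the union of the circles over $V_i$. We claim that *if $\Lambda_\varphi=0$ on one $\tilde V_i$, then $\varphi=0$.*

Every $u\in\operatorname{int}J_1$ occurs at a point of $\tilde V_i$ with $v\ne0$. Near that point, $\varphi_1(u)$ equals $u$ times a distribution in the other variables. Testing against a bump in those variables shows that $\varphi_1$ is locally a constant multiple of $u$. Hence $\varphi_1=\lambda_1\ell_1'$ on $\operatorname{int}J_1$, and likewise $\varphi_2=\lambda_2\ell_2'$.

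Every $y\in\operatorname{int}J_k$ occurs as $s_k$ at a point of $\tilde V_i$ with $uv\ne0$. Indeed, fix $t\in O_i$ and take
$$c_k\in(y-t,y)\cap(-4T,4T-t).$$
This interval either has length $t>2\delta$ or reaches one of the endpoints $-4T$ and $4T-t$, so we can avoid $\Sigma_0$. Dividing $\Lambda_\varphi$ by $uv$ and differentiating in $s_k$ shows that $\varphi_k$ is a constant $\lambda_k$.

Now $\Lambda_\varphi=-2uv\sum_j\lambda_j$, so $\sum_j\lambda_j=0$. For $r\in\mathcal Y$, each $r_j$ is a $C^7$ limit of test functions on $\operatorname{int}J_j$. Therefore $\varphi(r)=\sum_j\lambda_j\int\ell_j'r_j=0$, which proves the claim.

**Step 7: removing the obstructions.** By the claim, the distributions $\Lambda_{\varphi^l}$ are linearly independent on each $\tilde V_i$. Choose $\psi_i\in C_c^\infty(\tilde V_i)$ with $\langle\Lambda_{\varphi^l},\psi_i\rangle=\delta_{li}$. Choose $\theta_i\in C_c^\infty(V_i)$ equal to one on all circles that meet the support of $\psi_i$.

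By Lemma B.2, we can replace $\rho$ inside the coordinate box by $\rho+\varepsilon\sum_i\psi_i$ while staying in $\mathcal C$. This leaves (7) unchanged. It also leaves $DK(0)$ unchanged, because that operator involves $\rho$ only over the strips.

The matrix $(\varphi^l(L\theta_i))_{l,i}$ changes by exactly $\varepsilon I_d$, so it is invertible for all small $\varepsilon\ne0$. Hence (8) holds for the perturbed coupling. Together with Step 5, this shows that the flexible couplings contain an open dense subset of $\mathcal C$. ∎
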